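\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bd}{\mathbf{d}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\R}{\mathbb{R}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\rd}{\,\mathrm{d}}\newcommand{\tp}{^{\mathrm{T}}}
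\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Data-Rate Theorem for Fully Actuated Unstable Plants With Look-Up-Table Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mother-daughter exploration system, a well-equipped spacecraft closes the control loops of simple probes over a downlink. This link is usually sized by the data-rate theorem, whose general achievability proofs need a receiver with memory or a clock. We study a probe with neither, which looks up each command in a fixed table of $N$ actions. The plant is linear, its input matrix is invertible, all eigenvalues of its state matrix $\bA$ lie outside the unit circle, the noise is bounded, and commands arrive without error. We prove that the smallest stabilizing table has between $\lfloor|\det\bA|\rfloor+1$ and $\lfloor|\det\bA|\rfloor+L$ entries. Here $L$ depends only on the smallest eigenvalue modulus $e^h$, and not on the dimension. If $e^h>2$, then $L=1$, so memory at the probe does not save a single command. For slower modes, extra entries can be necessary, and their worst-case number is $(1+o(1))h^{-1}\ln(1/h)$ as $h\to0$. Almost every table with $\lfloor|\det\bA|\rfloor+L$ entries is stabilizing, except possibly when $N=3$ in dimension one. With the same exception, it follows for $e^h>2$ that the self-affine set generated by $\bA^{-1}$ and almost any $N$ digits has interior points as soon as $N>|\det\bA|$. This threshold is sharp, and it replaces the known condition $N>|\det\bA|^2$.
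\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Fang \emph{et al.} \cite{fang} studied a space system in which an orbiting mother spacecraft senses and computes on behalf of daughter probes on a planet. Each probe closes a sensing-communication-computing-control ($\mathbf{SC^3}$) loop by executing the commands that it receives. The attraction of this architecture is that the probes can be very simple. The resource allocation in \cite{fang} is constrained by the data-rate theorem: the number of bits delivered per cycle has to cover the intrinsic entropy $\log_2|\det\bA|$ of the plant.

The architecture and the theorem do not obviously fit together. In the standard achievability proofs, the receiver runs a model of the plant, or it counts cycles so that the unstable modes can be served in turn. A probe that only executes commands does neither. For such a probe, a command means the same action whenever it arrives.

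This restriction looks expensive. One loop in \cite{fang} has $100$ states and an intrinsic entropy of $12$ bits. If its modes are equally unstable, quantizing each of them with a fixed scalar quantizer takes $100$ bits per cycle. Vector quantization does better, but it pays for the overlaps between its cells. To reach the intrinsic entropy, one needs a set whose image under $\bA$ is covered by its own translates almost without waste. Such sets are known when $\bA$ is an integer matrix \cite{lw}, and a general plant has no such structure. We therefore ask how many commands a memoryless probe really needs.

\subsection{Related Works}
\subsubsection{Control under rate constraints}
Wong and Brockett \cite{wb} studied boundedness under memoryless coding. For receivers with memory, the exact rate threshold is given in \cite{tm,ne,nfze}. Kostina \emph{et al.} \cite{kprs} found the exact alphabet size for a scalar plant with unbounded noise, again with a receiver that remembers past symbols. The rate-cost bound used in \cite{fang} is due to Kostina and Hassibi \cite{kh}. Fox and Tishby \cite{ft} treated memoryless controllers under a mutual-information constraint, and Yuceel \emph{et al.} \cite{ytm} designed finite control codebooks numerically. These works do not determine the size of a fixed table for a vector plant.

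\subsubsection{Self-affine sets}
The states that a fixed table can keep bounded form a self-affine set, and stabilization requires this set to have interior points. Suppose that $\|\bA^{-1}\|<1/2$. The transversality method of Falconer \cite{fal} and Solomyak \cite{sol} shows that the set has positive volume for almost every table when $N>|\det\bA|$; see also \cite{jps}. However, positive volume does not imply interior points \cite{cjpps}. Interior points are usually obtained from Sobolev estimates \cite{ps} or from a sum of two sets of positive volume, and both routes at least double the required entropy. The closest result known to us is that of Feng and Feng \cite{ff}, which gives interior points for almost every table when $N>|\det\bA|^2$. It leaves the range $|\det\bA|<N\leqslant|\det\bA|^2$ open. For two digits whose difference is a cyclic vector in $\R^m$, Hare and Sidorov \cite{hs} obtained interior points when $|\det\bA|\leqslant2^{1/m}$. Tab.~\ref{tab:rel} compares these results with ours.

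Our proof borrows three ideas. The mean-square estimate is the usual one of the transversality method \cite{fal,sol,ps}. The use of fine perturbations to move distinct pieces of a fractal independently comes from Moreira and Yoccoz \cite{my}. They perturb many pieces separately, whereas we have only the $N$ table entries to perturb. The separation of transversal contributions from concentrated ones is modeled on Bourgain and Guth \cite{bg}.

\begin{table}[t]
\centering
\caption{Related results, with $M=|\det\bA|$ and $\rho$ the spectral radius of $\bA^{-1}$}
\label{tab:rel}
\begin{tabular}{lllll}
\toprule
Work & Receiver & Assumption & Commands & Conclusion\\
\midrule
\cite{tm,nfze} & With memory & $\rho<1$ & $N>M$ & Stabilization\\
\cite{sol,jps} & Almost every table & $\rho<1/2$ & $N>M$ & Positive volume\\
\cite{ff} & Almost every table & $\rho<1/2$ & $N>M^2$ & Interior points\\
\cite{hs} & Cyclic pair of actions & $\rho<1$, $M\leqslant2^{1/m}$ & $N=2$ & Interior points\\
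This work & Almost every table & $\rho<1/2$, $(m,N)\neq(1,3)$ & $N>M$ & Stabilization\\
This work & Almost every table & $1/2\leqslant\rho<1$ & $N\geqslant\lfloor M\rfloor+L(\rho)$ & Stabilization\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
We consider fully actuated plants whose modes are all unstable, with bounded noise and error-free commands.
\begin{enumerate}
\item For every such plant, we show that a fixed table meets the data-rate limit up to an additive number of \emph{entries}. This number depends only on the slowest mode. It is zero when every eigenvalue has modulus greater than $2$. Repeated eigenvalues, Jordan blocks and algebraic coincidences are all allowed.
\item We show that the exact data-rate theorem can fail for slower modes. We determine the worst-case number of extra entries to first order as the slowest mode approaches the unit circle.
\item We show that a randomly drawn table of the guaranteed size works with probability one, leaving aside three entries in dimension one. With that exception, this gives the sharp threshold for interior points of typical self-affine sets with a common linear part of spectral radius less than $1/2$.
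\end{enumerate}

\subsection{Organization and Notation}
Section~\ref{s2} describes the model. Section~\ref{s3} gives the main theorems. Section~\ref{s4} compares tables with receivers that have memory. Section~\ref{s5} evaluates the bounds, and Section~\ref{s6} concludes. The appendices prove the main achievability result.

Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\vol$ for Lebesgue measure, and $\cB(\bx,r)$ for an open ball. ``Almost every'' (a.e.) refers to Lebesgue measure unless another measure is named.

\section{System Model}\label{s2}
The plant of one $\mathbf{SC^3}$ loop and the measurement of the mother spacecraft are
\begin{equation}
\bx_{i+1}=\bA\bx_i+\bB\bu_i+\bv_i,\qquad \hat\bx_i=\bx_i+\mathbf{e}_i ,
\end{equation}
where $\bA,\bB\in\R^{m\times m}$. Throughout the paper, $\bB$ is invertible and all eigenvalues of $\bA$ have modulus greater than one. We put $M\triangleq|\det\bA|$, and we let $\rho<1$ be the spectral radius of $\bA^{-1}$.

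The probe stores a table $(\bu^{(1)},\dots,\bu^{(N)})\in\R^{mN}$. In cycle $i$, the mother chooses a command $w_i\in\{1,\dots,N\}$ as a function of $\hat\bx_0,\dots,\hat\bx_i$. The probe receives it without error and applies $\bu_i=\bu^{(w_i)}$. The cycle rate is thus $\log_2N$ bits.

A table is \emph{stabilizing} if there are a point $\bar\bx$, a number $\varepsilon>0$ and a policy of the mother such that the state is bounded, uniformly in time and over all
\begin{equation}
\|\bx_0-\bar\bx\|\leqslant\varepsilon,\qquad\|\bv_i\|\leqslant\varepsilon,\qquad\|\mathbf{e}_i\|\leqslant\varepsilon .
\end{equation}
Adding $\bB^{-1}(\bA-\bI)\bar\bx$ to every entry moves $\bar\bx$ to the origin. Scaling the table then scales $\varepsilon$. Hence any prescribed bounds on the initial state and the noise can be met with the same $N$.

It is convenient to describe a table by $\bd=(\bd_1,\dots,\bd_N)$, where $\bd_j=-\bA^{-1}\bB\bu^{(j)}$. This change of variables preserves null sets. A \emph{word} $w=w_0w_1\cdots$ is a finite or infinite sequence of commands. We define the $m\times mN$ matrix $\bP_w$ by
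\begin{equation}
\bP_w\bd=\sum_i\bA^{-i}\bd_{w_i}.
\end{equation}
Without noise, a word $w$ of length $k$ takes the state $\bx$ to
\begin{equation}\label{eq:y}
\by_w(\bd,\bx)=\bA^k(\bx-\bP_w\bd).
\end{equation}
Consequently, the states that can be kept bounded without noise form the compact self-affine set
\begin{equation}
\cK(\bd)=\{\bP_w\bd:\ w\text{ is an infinite word}\}.
\end{equation}
If the table is stabilizing, then $\cK(\bd)$ contains a ball.

\section{Minimum Size of the Command Table}\label{s3}
The design problem is
\begin{equation}
\mbox{(P1)}\qquad N^*=\min\{N:\ \text{some table with $N$ entries is stabilizing}\}.
\end{equation}
Our bounds are stated in terms of
\begin{equation}\label{eq:L}
L(\rho)\triangleq
\begin{cases}
1,&\rho<1/2,\\
\min\{L\in\mathbb{N}:\ \rho+2\rho^L<1\},&1/2\leqslant\rho<1.
\end{cases}
\end{equation}

\begin{theorem}\label{th1}
Let $N\geqslant\lfloor M\rfloor+L(\rho)$ and $(m,N)\neq(1,3)$. For almost every $\bd\in\R^{mN}$, there are $\bar\bx\in\R^m$, $r>0$ and $k\in\mathbb{N}$ such that
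\begin{equation}\label{eq:return}
\min_{w\in\{1,\dots,N\}^k}\|\by_w(\bd,\bx)-\bar\bx\|<r\qquad\text{whenever }\|\bx-\bar\bx\|\leqslant3r .
\end{equation}
Every table with this property is stabilizing.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

The proof has three parts. First, the mother never repeats a command less than $L(\rho)$ cycles after using it. This removes only $L(\rho)-1$ choices per cycle, and it makes different words respond differently to a change of the table. Second, we select a family of words in which any three overlapping words can be moved independently. Third, we count the words that steer a given state into a target ball. Let $H_t$ be the set of states at which this count, suitably normalized, still changes appreciably at horizon $t$. Roughly speaking, a state in $H_{2t}$ is sent into $H_t$ by three independent words. Hence $\vol(H_{2t})$ is at most about $\vol(H_t)^3$. Doubling the horizon cubes the volume, so the decay exponent grows until the set must be empty.

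\begin{theorem}\label{th2}
Every plant of Section~\ref{s2} satisfies
\begin{equation}
\lfloor M\rfloor+1\leqslant N^*\leqslant\lfloor M\rfloor+L(\rho).
\end{equation}
In particular, $N^*=\lfloor|\det\bA|\rfloor+1$ if all eigenvalues of $\bA$ have modulus greater than $2$.
\end{theorem}
\begin{IEEEproof}
The lower bound is the standard volume argument \cite{nfze}. Given a stabilizing table and its policy, let $X$ be the closure of the set of all states that can occur. It is compact, and
$\bA X+\cB(\mathbf{0},\varepsilon)\subset\bigcup_j(X-\bB\bu^{(j)})$.
By the Brunn--Minkowski inequality, the left side has volume greater than $M\vol(X)$. Hence $N>M$.

For $m\geqslant2$, the upper bound follows from Theorem~\ref{th1}. For $m=1$ and $N>M$, let the $\bd_j$ be the midpoints of $N$ equal parts of $[-1,1]$, and choose the one nearest to the measurement. The interval is invariant as soon as $M(1/N+2\varepsilon)+\varepsilon\leqslant1$.
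\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\rho<1/2$ and $(m,N)\neq(1,3)$. If $N>|\det\bA|$, then $\cK(\bd)$ has interior points for almost every $\bd$. If $N<|\det\bA|$, then it has volume zero for every $\bd$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{th1}. The second follows from $\cK(\bd)=\bigcup_j(\bd_j+\bA^{-1}\cK(\bd))$.
\end{IEEEproof}

By compactness, \eqref{eq:return} survives small changes of $\bd$, so the table can be stored with finite precision. The resulting scheme is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Stabilization With a Random Command Table ($m\geqslant2$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrices $\bA$ and $\bB$.
\STATE Set $N=\lfloor M\rfloor+L(\rho)$ and draw $\bd$ from any probability density on $\R^{mN}$.
\STATE Store $\bu^{(j)}=-\bB^{-1}\bA\bd_j$, $1\leqslant j\leqslant N$, in the probe.
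\STATE Find $\bar\bx$, $r$ and $k$ that satisfy \eqref{eq:return}. They exist with probability one.
\STATE Every $k$ cycles, the mother picks a word $w$ of length $k$ that minimizes $\|\by_w(\bd,\hat\bx)-\bar\bx\|$ for the current measurement $\hat\bx$. It sends one command of $w$ per cycle.
\end{algorithmic}
\end{algorithm}

\section{Comparisons With Probes That Have Memory}\label{s4}
A probe with unlimited memory needs exactly $\lfloor M\rfloor+1$ commands \cite{nfze}. We now show that a table can need more, and that $L(\rho)$ has the correct size when the modes are slow. Let $\mathcal{E}(h)$ be the supremum of $N^*-\lfloor M\rfloor$ over all dimensions and all plants of Section~\ref{s2} whose eigenvalues have modulus at least $e^h$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item For $\bA=g\bI_6$ with $g=(1+\sqrt5)/2$, we have $\lfloor M\rfloor+1=18$ and $N^*\geqslant19$.
\item For $0<h\leqslant1/e$,
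\begin{equation}
\frac1h\Big(\ln\frac1h-1\Big)\leqslant\mathcal{E}(h)\leqslant1+\frac1h\ln\frac{2}{1-e^{-h}} .
\end{equation}
Hence $\mathcal{E}(h)=h^{-1}\big(\ln(1/h)+O(1)\big)$ as $h\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Here $M=g^6=17.94\ldots$. We use the exact overlap that underlies golden gaskets \cite{bms}. Since $g^{-1}+g^{-2}=1$, the words $jj'j'$ and $j'jj$ have the same matrix $\bP_w$. For $N=18$, the set $\cK(\bd)$ is therefore a union of at most $18^3-\binom{18}{2}=5679$ translates of $\bA^{-3}\cK(\bd)$. As $M^3>5777$, it has volume zero.

2) The upper bound follows from Theorem~\ref{th2} and \eqref{eq:L}, because $L(\rho)$ is nondecreasing. For the lower bound, take $\bA=e^h\bI_m$ with $m=\lfloor h^{-1}\ln(1/h)\rfloor$, so that $M\leqslant1/h$. The set $(1-e^{-h})\cK(\bd)$ lies in the convex hull of $\bd_1,\dots,\bd_N$. It can contain a ball only if $N\geqslant m+1$.
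\end{IEEEproof}

Two consequences for the downlink are worth noting.
\begin{enumerate}
\item The least cycle rate of a memoryless probe exceeds the intrinsic entropy by at most $\log_2(1+L(\rho)/M)$ bits. For a fixed slowest mode, this excess is exponentially small in the intrinsic entropy.
\item Several loops can share one broadcast command, with each probe storing its own part of every table entry. Theorem~\ref{th2} applies to the block-diagonal plant. Hence $\lfloor\prod_kM_k\rfloor+\max_kL(\rho_k)$ commands suffice, and the additive term is paid once for the whole system.
\end{enumerate}

\section{Numerical Examples and Discussion}\label{s5}
The simulations in \cite{fang} use $m=100$ and intrinsic entropies of $12$, $24$, $36$ and $48$ bits. Tab.~\ref{tab:num} evaluates Theorem~\ref{th2} for these values, taking $\bA$ to be a multiple of the identity. In each case, separate scalar quantizers would use $100$ bits per cycle.

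\begin{table}[h]
\centering
\caption{Table sizes for $m=100$ and $\bA=M^{1/100}\bI_{100}$}\label{tab:num}
\begin{tabular}{cccc}
\toprule
$\log_2M$ & Commands with memory & Sufficient table size & Bound on excess rate (bits)\\
\midrule
12 & $2^{12}+1$ & $2^{12}+39$ & $1.4\times10^{-2}$\\
24 & $2^{24}+1$ & $2^{24}+16$ & $1.4\times10^{-6}$\\
36 & $2^{36}+1$ & $2^{36}+9$ & $1.9\times10^{-10}$\\
48 & $2^{48}+1$ & $2^{48}+6$ & $3.1\times10^{-14}$\\
\bottomrule
\end{tabular}
\end{table}

These results concern stability. They give a finite average quadratic cost, but we prove no quantitative bound on that cost or on the planning horizon $k$. Bounded disturbances are essential, since a finite table cannot stabilize these plants against Gaussian ones; compare \cite{ne}. We do not treat packet errors, singular $\bB$, or eigenvalues on the unit circle. For $(m,N)=(1,3)$ and $M<3$, a stabilizing table exists, but we do not know whether almost every table is stabilizing.

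\section{Conclusions}\label{s6}
We have studied fully actuated plants with only unstable modes, under bounded noise and error-free commands. A probe that merely reads a fixed table attains the data-rate limit exactly when every eigenvalue has modulus greater than $2$. For slower modes, it needs at most an additive number of extra commands, which is independent of the dimension and asymptotically sharp in the worst case. In this setting, all the memory and computation needed for stabilization can be left to the mother spacecraft.

\appendices
\section{Proof of Theorem~\ref{th1}}\label{appA}
Write $L=L(\rho)$. We first check that
\begin{equation}\label{eq:N}
N\geqslant L+1\qquad\text{and}\qquad N\geqslant m+3 .
\end{equation}
The first bound holds because $M>1$. For the second, note that $M\geqslant\rho^{-m}$. If $\rho<1/2$, then $N\geqslant2^m+1$, which suffices since $(m,N)\neq(1,3)$. Let $\rho\geqslant1/2$. For $m\leqslant L-2$, the first bound suffices. Otherwise, \eqref{eq:L} gives $\rho^{-(L-1)}>2\rho/(1-\rho)\geqslant2$, and $\rho^{-j-1}-\rho^{-j}>2$ for $j\geqslant L-1$. Thus $M>2+(m-L+1)$, as required.

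The inequalities in \eqref{eq:L} are strict. We may therefore increase $\rho$ slightly, keeping $L$, and choose coordinates in which $\|\bA^{-1}\|\leqslant\rho$. Then $\|\bP_w\bd\|\leqslant\max_j\|\bd_j\|/(1-\rho)$. It suffices to treat $\bd$ in a fixed open ball $\cD\subset\R^{mN}$. Choose $R_0$ such that $\|\bP_w\bd\|\leqslant R_0$ for all $w$ and all $\bd\in\cD$. Powers of $\bA$ act on tables entry by entry, so that
\begin{equation}\label{eq:comm}
\bA^i\bP_w\bd=\bP_w(\bA^i\bd).
\end{equation}

Below, $c$ and $C$ denote positive constants that do not depend on the horizons $s,t$ or on the particular words. We use the following consequence of Fubini's theorem. If a matrix $\bD$ with $mN$ columns satisfies $\|\bD\tp\bxi\|\geqslant c\|\bxi\|$ for all $\bxi$, and $V\subset\R^{mN}$ is bounded, then
\begin{equation}\label{eq:vol}
\vol\{\bd\in V:\ \bD\bd\in E\}\leqslant C\vol(E)
\end{equation}
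for all Borel sets $E$. Here $C$ depends only on $c$, the diameter of $V$ and the dimensions.

\subsection{Words Without Early Repetitions}
A word is \emph{admissible} if equal commands in it are at least $L$ positions apart. A \emph{code} is a set $\cC$ of $n$ words of a common length $\ell$ such that all their concatenations are admissible and
\begin{equation}
\gamma\triangleq n/M^\ell>1 .
\end{equation}
For a code, we write $\bG=\bA^\ell$. Elements of $\cC^t$ and of $\cC^{\mathbb{N}}$ are called \emph{strings}, and we identify them with their concaten'ed words.

\begin{lemma}\label{l1}
\begin{enumerate}
\item If admissible words $w,w'$ of the same length first differ at position $i$, then
$\|(\bP_w-\bP_{w'})\tp\bxi\|\geqslant c\|(\bA^{-i})\tp\bxi\|$ for all $\bxi\in\R^m$.
\item There is a code $\cC_0$ with the following property. For any commands $j\neq j'$, two of its words differ in exactly one position, where they carry $j$ and $j'$.
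\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $j=w_i$. The $j$th block of $\bP_w-\bP_{w'}$ is $\bA^{-i}(\bI+\bE)$, where
\begin{equation}
\bE=\sum_{i'>i:\,w_{i'}=j}\bA^{i-i'}-\sum_{i'>i:\,w'_{i'}=j}\bA^{i-i'} .
\end{equation}
If $L=1$, then $\|\bE\|\leqslant\rho/(1-\rho)<1$. Otherwise, admissibility gives $\|\bE\|\leqslant(\rho^L+\rho)/(1-\rho^L)<1$.

2) Call a word of $L$ distinct commands a \emph{round}. Call two rounds adjacent if they differ in at most one position. The concatenation of adjacent rounds is admissible. Since $N>L$, any round can be changed into any other in $2L$ adjacent steps. Indeed, treat the positions in turn. If the desired command sits elsewhere, overwrite it there by an unused command, and then write it in its place.

Fix a round $\alpha$. By the above, every admissible word of length $k\geqslant L$ can be padded with $2L$ rounds on each side into an admissible word that begins and ends with $\alpha$. Let $\cC_0$ consist of all admissible words of length $k+4L^2$ that begin and end with $\alpha$. Their concatenations are admissible. There are at least $(N-L+1)^k$ of them, and $N-L+1>M$. So $\cC_0$ is a code when $k$ is a large multiple of $L$.

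Finally, take adjacent rounds $\beta,\beta'$ that carry $j$ and $j'$ where they differ. Give the words $\beta\beta\beta\cdots\beta$ and $\beta\beta'\beta\cdots\beta$ the same padding.
\end{IEEEproof}

\subsection{A Mean-Square Estimate}
Fix a code $\cC$. Let $\nu$ be the uniform product measure on $\cC^{\mathbb{N}}$, and let $\mu_{\bd}$ be the law of $\bP_w\bd$ under $\nu$. Define the operator $\cL_{\bd}$ and its powers by
\begin{equation}\label{eq:op}
(\cL_{\bd}^t\varphi)(\bx)=\gamma^{-t}\sum_{w\in\cC^t}\varphi(\by_w(\bd,\bx)).
\end{equation}
For each open ball with rational center and radius, fix a smooth probability density that is positive exactly on that ball. We call these the \emph{test densities}. For a test density $\varphi$, the function $\cL_{\bd}^t\varphi$ is the density of $\bP_w\bd+\bG^{-t}\by$, where $w$ is uniform on $\cC^t$ and $\by$ is independent with density $\varphi$. It converges weakly to $\mu_{\bd}$. Put
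\begin{equation}
\psi_{\bd}=\cL_{\bd}\varphi-\varphi,\qquad
\Delta_t(\bd,\cdot)=\cL_{\bd}^t\psi_{\bd}=\cL_{\bd}^{t+1}\varphi-\cL_{\bd}^t\varphi .
\end{equation}

\begin{lemma}\label{l2}
For every code, there is $\epsilon_0>0$ such that, for every test density and every bounded measurable set $V$,
\begin{equation}
\int_V\int_{\R^m}\Delta_t(\bd,\bx)^2\rd\bx\rd\bd\leqslant Ce^{-\epsilon_0t}.
\end{equation}
In particular, $\mu_{\bd}$ has a square-integrable density for a.e.\ $\bd$.
\end{lemma}
\begin{IEEEproof}
The Fourier transform of $\Delta_t(\bd,\cdot)$ is $\chi_t(\bd,\bxi)\hat\psi_{\bd}((\bG^{-t})\tp\bxi)$. Here $\chi_t$ is the Fourier transform of the law of $\bP_w\bd$ for $w$ uniform on $\cC^t$. The functions $\psi_{\bd}$ are smooth, compactly supported and of integral zero. Hence
\begin{equation}\label{eq:psi}
|\hat\psi_{\bd}(\bzeta)|\leqslant C\|\bzeta\|(1+\|\bzeta\|)^{-m-2}\qquad\text{uniformly for }\bd\in V.
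\end{equation}
On $V$, Lebesgue measure is at most a multiple of the standard Gaussian measure. Two independent strings share their first $s$ codewords with probability $n^{-s}$. Lemma~\ref{l1} therefore gives
\begin{equation}
\int_V|\chi_t|^2\rd\bd\leqslant Cn^{-2t}\sum_{w,w'\in\cC^t}e^{-\frac12\|(\bP_w-\bP_{w'})\tp\bxi\|^2}
\leqslant Cn^{-t}+C\sum_{s<t}n^{-s}e^{-c\|(\bG^{-s})\tp\bxi\|^2}.
\end{equation}
Multiply by the square of the bound \eqref{eq:psi} at $(\bG^{-t})\tp\bxi$, and integrate over $\bxi$. The first term contributes $C\gamma^{-t}$. After the substitution $\bzeta=(\bG^{-s})\tp\bxi$, the $s$th term contributes at most $C\gamma^{-s}\rho^{2\ell(t-s)}$. The sum decays exponentially, and Plancherel's identity proves the estimate. It follows that $\sum_t\|\Delta_t(\bd,\cdot)\|_2<\infty$ for a.e.\ $\bd$, which proves the last claim.
\end{IEEEproof}

\subsection{A Code Whose Overlaps Move Independently}
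For three words, define the $2m\times mN$ matrix
\begin{equation}
\bD(w,w',w'')=\begin{bmatrix}\bP_w-\bP_{w'}\\ \bP_w-\bP_{w''}\end{bmatrix},
\end{equation}
and let $s_{\min}(w,w',w'')$ be the smallest of its $2m$ singular values.

\begin{lemma}\label{l3}
For a.e.\ $\bd$, there is a set $E\subset\R^m$ of positive volume with the following property. For each $\bx\in E$, there are infinitely many strings $w\in\cC_0^{\mathbb{N}}$ with $\bP_w\bd=\bx$, any three of which have $s_{\min}>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

\begin{lemma}\label{l4}
For a.e.\ $\bd^0\in\cD$, there are an open neighborhood $\cN\subset\cD$ of $\bd^0$, a code $\cC$ with $\gamma\geqslant4$, and a partition of $\cC$ into clusters, such that:
\begin{enumerate}
\item any three strings that begin with distinct codewords of one cluster have $s_{\min}\geqslant c$;
\item for all $\bd\in\cN$ and $\bx\in\R^m$, the codewords $q$ with $\|\by_q(\bd,\bx)\|\leqslant R_0+1$ lie in a single cluster.
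\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take the set $E$ of Lemma~\ref{l3} for $\bd^0$. Let $V_0=\vol(\cB(\mathbf{0},4R_0+3))$, and fix an integer $K\geqslant\max\{3,8V_0/\vol(E)\}$. Let $E_\ell$ be the set of $\bx\in E$ for which $K$ of the strings in Lemma~\ref{l3} have $s_{\min}\geqslant9\rho^\ell/(1-\rho)$ for all triples. These sets increase to $E$. Choose a multiple $\ell$ of the word length of $\cC_0$ for which the outer measure of $E_\ell$ is at least $\vol(E)/2$.

Take a maximal set $\bx_1,\dots,\bx_J\in E_\ell$ with $\|\bA^\ell(\bx_i-\bx_j)\|>4R_0+3$ for $i\neq j$. By maximality, $JV_0M^{-\ell}\geqslant\vol(E)/2$. The $i$th cluster consists of the first $\ell$ commands of each of the $K$ strings of $\bx_i$.

Changing or removing commands after the first $\ell$ changes $\bP_w$ by at most $2\rho^\ell/(1-\rho)$ in norm. It changes $\bD$ by at most $8\rho^\ell/(1-\rho)$. This proves 1), and it also shows that the words of a cluster are distinct.

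A word $q$ of cluster $i$ satisfies $\|\bA^\ell(\bx_i-\bP_q\bd^0)\|\leqslant R_0$. Hence words $q,q'$ of different clusters satisfy $\|\bA^\ell(\bP_q-\bP_{q'})\bd\|>2R_0+2$ for all $\bd$ near $\bd^0$. This proves 2). Finally, $n=JK\geqslant4M^\ell$.
\end{IEEEproof}

\subsection{Completion of the Proof}
\begin{lemma}\label{l5}
Let $\cN$ and $\cC$ be as in Lemma~\ref{l4}. For a.e.\ $\bd\in\cN$ and every test density $\varphi$, the functions $\cL_{\bd}^t\varphi$ converge uniformly on $\R^m$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

Fix such a table $\bd$. The limit is a continuous density of $\mu_{\bd}$, so it does not depend on $\varphi$. It is positive on the closure of some ball $\cB(\bar\bx,3r)$ with rational $\bar\bx$ and $r$. Take the test density of $\cB(\bar\bx,r)$. For large $t$, the function $\cL_{\bd}^t\varphi$ is positive on the larger closed ball. By \eqref{eq:op}, this gives \eqref{eq:return} with $k=\ell t$. The same argument applies to balls in the original norm, since the test density may be supported in any smaller ball. Countably many neighborhoods $\cN$ cover almost all of $\cD$, so \eqref{eq:return} holds for almost every table.

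Finally, suppose that \eqref{eq:return} holds, and let $\varepsilon\sum_{i=0}^k\|\bA\|^i\leqslant r$. Consider a period of $k$ cycles of Algorithm~\ref{alg} that starts within $2r$ of $\bar\bx$. The measurement is within $3r$ of $\bar\bx$, so the planned final state is within $r$. The true final state differs from the planned one by at most $r$. Thus every period starts within $2r$ of $\bar\bx$, and the state is uniformly bounded. $\blacksquare$

\section{Proof of Lemma~\ref{l3}}\label{appB}
In this appendix, the code is $\cC_0$. Write $\Omega=\cC_0^{\mathbb{N}}$ and $\bs(w)=\bP_w\bd$, and let $\mathsf{S}$ be the shift that deletes the first codeword. For a finite string $u$, let $[u]$ be the cylinder of strings that begin with $u$.

For an eigenvalue $z$ of $\bA^{-1}$, define
\begin{equation}
\pi_z(w)=\sum_iz^i\bdelta_{w_i}\in\mathbb{C}^N,
\end{equation}
where the sum runs over the commands of $w$ and $\bdelta_j$ is the $j$th unit vector. The estimate in the proof of Lemma~\ref{l1}, with $z$ in place of $\bA^{-1}$, shows that $\pi_z$ is injective on $\Omega$.

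Triangularize $\bA^{-1}$ over $\mathbb{C}$. After a permutation of rows and columns, $\bD(w,w',w'')$ becomes block triangular. Its diagonal blocks have size $2\times N$, with rows $\pi_z(w)-\pi_z(w')$ and $\pi_z(w)-\pi_z(w'')$. Hence $s_{\min}>0$ if, for every $z$, the three images under $\pi_z$ do not lie on a complex line.

By Lemma~\ref{l2}, we may assume that $\mu_{\bd}$ has a square-integrable density $f$. Disintegrate $\nu=\int\nu_{\bx}\rd\bx$, where $\nu_{\bx}$ is carried by $\{w:\bs(w)=\bx\}$ and has total mass $f(\bx)$. We shall prove, for a.e.\ $\bd$, that
\begin{equation}\label{eq:noline}
\text{for every $z$ and a.e.\ $\bx$, the image of $\nu_{\bx}$ under $\pi_z$ gives no mass to any complex line.}
\end{equation}
The lemma then follows by drawing independent strings from $\nu_{\bx}/f(\bx)$, for a.e.\ $\bx$ with $f(\bx)>0$.

\emph{Step 1: Pairs of strings.}
Uniqueness of the disintegration gives
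\begin{equation}\label{eq:self}
\nu_{\bx}(uW)=\gamma^{-t}\nu_{\by_u(\bd,\bx)}(W)
\end{equation}
for a.e.\ $\bx$, all $u\in\cC_0^t$ and all Borel sets $W\subset\Omega$. For $\by\in\R^m$, define the measure
\begin{equation}
\tau_{\by}=\int\nu_{\bx+\by}\otimes\nu_{\bx}\rd\bx
\end{equation}
on $\Omega^2$. It is carried by the pairs with $\bs(w)-\bs(w')=\by$, and $\int\tau_{\by}\rd\by=\nu\otimes\nu$. Its mass is $F(\by)=\int f(\bx+\by)f(\bx)\rd\bx\leqslant F(\mathbf{0})$. On a product of cylinders, its value is the correlation of two square-integrable functions. Therefore $\by\mapsto\tau_{\by}$ is weakly continuous. For $u,u'\in\cC_0^t$, \eqref{eq:self} gives
\begin{equation}\label{eq:pair}
\tau_{\mathbf{0}}(uW\times u'W')=M^{\ell t}n^{-2t}\,\tau_{\by}(W\times W'),\qquad\by=\bG^t(\bP_{u'}-\bP_u)\bd .
\end{equation}
Summing over $u=u'$ shows that the diagonal has $\tau_{\mathbf{0}}$-measure at most $\gamma^{-t}F(\mathbf{0})$ for every $t$. So the diagonal is null, and almost every $\nu_{\bx}$ has no atoms.

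We claim that, for a.e.\ $\bd$,
\begin{equation}\label{eq:dense}
\text{$\tau_{\mathbf{0}}$-almost every pair has a dense orbit in $\Omega^2$ under $\mathsf{S}\times\mathsf{S}$.}
\end{equation}
Let $\cD_k=\{\bd\in\cD:F(\mathbf{0})\leqslant k\}$, and let $u,u'\in\cC_0^t$ have different first codewords. The function $F$ vanishes when $\|\by\|>2R_0$. By \eqref{eq:pair}, Lemma~\ref{l1} and \eqref{eq:vol},
\begin{equation}
\int_{\cD_k}\tau_{\mathbf{0}}([u]\times[u'])\rd\bd
\leqslant kM^{\ell t}n^{-2t}\vol\{\bd\in\cD:\|\bG^t(\bP_{u'}-\bP_u)\bd\|\leqslant2R_0\}\leqslant Ckn^{-2t}.
\end{equation}
Thus, on pairs with different first codewords, the measure $\int_{\cD_k}\tau_{\mathbf{0}}\rd\bd$ is dominated by $Ck\,\nu\otimes\nu$. Under $\nu\otimes\nu$, almost every orbit is dense. Pairs with a finite common prefix reduce to this case by \eqref{eq:pair} with $u=u'$. This proves \eqref{eq:dense}. From now on, fix such a table $\bd$, and suppose that \eqref{eq:noline} fails for some $z$.

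\emph{Step 2: The lines have a common direction.}
Let $\Theta(w)$ be the set of one-dimensional subspaces $\theta\subset\mathbb{C}^N$ such that
\begin{equation}
\nu_{\bs(w)}\{w':\ \pi_z(w')-\pi_z(w)\in\theta\}>0 .
\end{equation}
By assumption, $\Theta(w)$ is nonempty with positive $\nu$-probability. A finite measure without atoms gives mass to only countably many lines, and their pairwise intersections are null. So $\Theta(w)$ has at most one element for $\nu$-a.e.\ $w$.

Prefixing a codeword multiplies differences of $\pi_z$ by $z^\ell$. Hence \eqref{eq:self} gives $\Theta(\mathsf{S}w)\subset\Theta(w)$ for $\nu$-a.e.\ $w$. By ergodicity of the shift, the event that $\Theta(w)$ meets a given Borel set of directions has probability zero or one. Consequently, $\Theta(w)=\{\theta\}$ almost surely for one fixed $\theta$. Let $\Phi(w)$ be the class of $\pi_z(w)$ in $\mathbb{C}^N/\theta$. The set
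\begin{equation}
\Lambda=\{(w,w'):\ \Phi(w)=\Phi(w')\}
\end{equation}
then has $\tau_{\mathbf{0}}(\Lambda)>0$.

\emph{Step 3: Differences of $\Phi$ are determined by differences of $\bs$.}
By martingale convergence and \eqref{eq:dense}, we can choose a pair $(w,w')$ with three properties. It satisfies $\bs(w)=\bs(w')$. It has a dense orbit. And the proportion of $\tau_{\mathbf{0}}$-mass that $\Lambda$ occupies in its cylinder of depth $t$ tends to one.

For that cylinder, the vector in \eqref{eq:pair} is $\by_t=\bs(\mathsf{S}^tw)-\bs(\mathsf{S}^tw')$. Within the cylinder, membership in $\Lambda$ fixes the value of $\Phi(\omega)-\Phi(\omega')$ for the two tails $\omega,\omega'$. Hence the variance of this bounded continuous function under $\tau_{\by_t}/F(\by_t)$ tends to zero.

Let $F(\by)>0$. Then $\by\in\bs(\Omega)-\bs(\Omega)$. Since the orbit is dense, $\by_t\to\by$ along a subsequence. By weak continuity, $\Phi(\omega)-\Phi(\omega')$ is $\tau_{\by}$-almost surely equal to its mean $\Psi(\by)$. The same continuity shows that $\Psi$ is continuous on the open set $\{F>0\}$, which contains $\mathbf{0}$. Integration over $\by$ gives
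\begin{equation}\label{eq:Psi}
\Phi(\omega)-\Phi(\omega')=\Psi\big(\bs(\omega)-\bs(\omega')\big)
\end{equation}
for $\nu\otimes\nu$-almost every pair. As $\nu$ has full support, continuity extends \eqref{eq:Psi} to every pair for which $\bs(\omega)-\bs(\omega')$ is small enough.

\emph{Step 4: A dimension count.}
The compact set $\bs(\Omega)$ has positive volume. For all small $\by,\by'$, it therefore contains three points $\bx$, $\bx+\by$ and $\bx+\by+\by'$. By \eqref{eq:Psi}, $\Psi(\by+\by')=\Psi(\by)+\Psi(\by')$. Being continuous, $\Psi$ agrees near $\mathbf{0}$ with a real-linear map on $\R^m$. The complex span of the range of this map has dimension at most $m$.

By Lemma~\ref{l1}, for any $j\neq j'$ there are strings $\omega,\omega'$ that differ in a single, arbitrarily late position, where they carry $j$ and $j'$. By \eqref{eq:Psi}, the span contains the class of $\bdelta_j-\bdelta_{j'}$. These classes span at least $N-2$ dimensions. Thus $N-2\leqslant m$, which contradicts \eqref{eq:N}. $\blacksquare$

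\section{Proof of Lemma~\ref{l5}}\label{appC}
In this appendix, the code is that of Lemma~\ref{l4}. There are only countably many test densities, so we fix one until the last step. The radius $R$ ranges over the positive integers. Define
\begin{equation}
Z_t(\bd,R)=\max_{\bx}\#\{w\in\cC^t:\|\by_w(\bd,\bx)\|\leqslant R\},\qquad
b=b(\bd)=\limsup_{t\to\infty}\frac1t\ln\frac{Z_t(\bd,1)}{\gamma^t}.
\end{equation}
For $R=1$, the count has integral $\gamma^t\vol(\cB(\mathbf{0},1))$ over $\bx$, and it vanishes outside a fixed ball. Hence $0\leqslant b<\infty$. A ball of radius $R$ is covered by finitely many unit balls. So, for fixed $\bd$, $R$ and $\sigma>0$,
\begin{equation}\label{eq:Z}
Z_t(\bd,R)\leqslant\gamma^te^{(b+\sigma)t}\qquad\text{for all large }t.
\end{equation}

Say that $(\bd',\bx')$ is \emph{$(t,R)$-close} to $(\bd,\bx)$ if $\|\bG^t(\bx'-\bx)\|\leqslant R$ and $\|\bG^t(\bd'_j-\bd_j)\|\leqslant R$ for all $j$. Let $\kappa=\lceil1+1/(1-\rho)\rceil$. For such a pair, and for $w\in\cC^s$ with $s\leqslant t$, \eqref{eq:y} and \eqref{eq:comm} show that
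\begin{equation}\label{eq:close}
(\bd',\by_w(\bd',\bx'))\text{ is $(t-s,\kappa R)$-close to }(\bd,\by_w(\bd,\bx)).
\end{equation}

For $\bd'$ in a bounded set, $\psi_{\bd'}$ and $\Delta_t(\bd',\cdot)$ vanish outside a ball that does not depend on $t$. Apply \eqref{eq:Z}, and \eqref{eq:close} with $s=t$, to the sum that defines $\Delta_t$. For fixed $\bd,R,\sigma$, all large $t$ and all $\bx$, we obtain
\begin{equation}\label{eq:lip}
|\Delta_t|\leqslant e^{(b+\sigma)t}\quad\text{and}\quad\operatorname{Lip}(\Delta_t)\leqslant e^{(b+\sigma)t}
\end{equation}
on the set of points that are $(t,R)$-close to $(\bd,\bx)$. The Lipschitz constant refers to the rescaled variables $(\bG^t\bd',\bG^t\bx')$.

For rational $a$, define the open set
\begin{equation}
H_t(\bd;a,R)=\{\bx:\ |\Delta_t(\bd',\bx')|>e^{at}\text{ for some $(\bd',\bx')$ that is $(t,R)$-close to }(\bd,\bx)\}.
\end{equation}
We say that $\bd$ has property $\mathcal{P}(\epsilon,p)$ if there is a rational $a<b(\bd)$ such that, for every $R$,
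\begin{equation}
\vol(H_t(\bd;a,R))\leqslant e^{-\epsilon t}\qquad\text{for all large multiples $t$ of }p.
\end{equation}

\emph{Step 1: Almost every $\bd$ has property $\mathcal{P}(\epsilon_0/4,1)$.}
Let $J_t(\bd,\bx)$ be the average of $\Delta_t^2$ over the points that are $(t,R+1)$-close to $(\bd,\bx)$. By Lemma~\ref{l2}, its integral over $\cN\times\R^m$ is at most $Ce^{-\epsilon_0t}$. Markov's inequality and the Borel--Cantelli lemma give, for a.e.\ $\bd$ and every $R$,
\begin{equation}
\int J_t(\bd,\bx)\rd\bx\leqslant e^{-\epsilon_0t/2}\qquad\text{for all large }t.
\end{equation}
Put $k_0=2+2m(N+1)$. Choose $0<\sigma<\epsilon_0/(4k_0)$ and a rational $a\in(b-\sigma,b)$. Let $\bx\in H_t(\bd;a,R)$. By \eqref{eq:lip}, we have $|\Delta_t|\geqslant\frac12e^{-\sigma t}$ on a rescaled ball of radius $\frac12e^{-2\sigma t}$ inside the averaging set. Thus $J_t(\bd,\bx)\geqslant ce^{-k_0\sigma t}$, and the claim follows.

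\emph{Step 2: Three strings hit $H_t$ nearly independently.}
For $1\leqslant s\leqslant t$, call a triple of strings in $\cC^t$ an \emph{$s$-fork} if they share a prefix of fewer than $s$ codewords, followed by three distinct codewords of one cluster. Let $\Gamma_{t,s}(\bd,\bx;a,R)$ be the number of $s$-forks whose three strings all satisfy $\by_w(\bd,\bx)\in H_t(\bd;a,R)$. We claim that, for a.e.\ $\bd\in\cN$, all $a$ and $R$, all large $t$ and all $s\leqslant t$,
\begin{equation}\label{eq:cube}
\int\Gamma_{t,s}(\bd,\bx;a,R)\rd\bx\leqslant t^3n^{4s}\gamma^{3t}\vol(H_t(\bd;a,R+1))^3 .
\end{equation}

Fix an $s$-fork $(w,w',w'')$, and put $\bD=\bD(w,w',w'')$. Removing the common prefix gives $\bD=\operatorname{diag}(\bG^{-j},\bG^{-j})\bD'$ with $j<s$. By Lemma~\ref{l4}, the singular values of $\bD'$ are at least $c$. Since $M^\ell\leqslant n$, the bound \eqref{eq:vol} holds for $\bD$ with the constant $Cn^{2s}$. Also, by \eqref{eq:comm},
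\begin{equation}\label{eq:diff}
(\by_{w'}-\by_w,\ \by_{w''}-\by_w)=\bD(\bG^t\bd)=\operatorname{diag}(\bG^t,\bG^t)\bD\bd .
\end{equation}

Partition $\R^{mN}$ into cells $Q$ whose images $\bG^tQ$ are cubes of diameter one, and keep the cells that meet $\cN$. Let $H_Q$ be the union of the sets $H_t(\bd;a,R)$ over $\bd\in Q$. It lies in a ball that does not depend on $t$ or $Q$, and
\begin{equation}\label{eq:HQ}
H_t(\bd;a,R)\subset H_Q\subset H_t(\bd;a,R+1)\qquad\text{for all }\bd\in Q.
\end{equation}
Let $I(\bd)$ be the volume of the set of $\bx$ at which our fork is counted. Substitute $\by=\by_w(\bd,\bx)$, and apply \eqref{eq:vol} on the cube $\bG^tQ$. This gives
\begin{equation}\label{eq:cell}
\begin{aligned}
\int_QI(\bd)\rd\bd&\leqslant M^{-\ell t}\int_{H_Q}\vol\{\bd\in Q:\ \bD(\bG^t\bd)\in(H_Q-\by)\times(H_Q-\by)\}\rd\by\\
&\leqslant Cn^{2s}M^{-\ell t}\vol(Q)\vol(H_Q)^3 .
\end{aligned}
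\end{equation}
Moreover, $I$ vanishes on $Q$ unless $\|\bD(\bG^t\bd)\|\leqslant C$ throughout $Q$. By \eqref{eq:diff} and \eqref{eq:vol}, the cells with this property have total volume at most $Cn^{2s}M^{-2\ell t}$. Combine this with \eqref{eq:HQ} and \eqref{eq:cell}, and sum over at most $n^{3t}$ forks. With the convention $0/0=0$, we get
\begin{equation}
\int_{\cN}\frac{\int\Gamma_{t,s}(\bd,\bx;a,R)\rd\bx}{\vol(H_t(\bd;a,R+1))^3}\rd\bd\leqslant Cn^{4s}\gamma^{3t}.
\end{equation}
So \eqref{eq:cube} fails on a set of tables of volume at most $Ct^{-3}$. These bounds are summable over $t$ and $s\leqslant t$, and there are countably many pairs $(a,R)$. The Borel--Cantelli lemma proves the claim.

\emph{Step 3: The exponent improves.}
Fix a table $\bd$ that satisfies Steps 1 and 2. We show that $\mathcal{P}(\epsilon,p)$ implies $\mathcal{P}(5\epsilon/4,2p)$. Let $a<b$ be the number given by $\mathcal{P}(\epsilon,p)$. Choose $\eta\in(0,1/2)$, and then $\sigma>0$, such that
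\begin{equation}\label{eq:par}
7\eta\ln n+9\sigma<\epsilon/2,\qquad4\sigma<\eta\ln2,\qquad a<b-3\sigma .
\end{equation}
Fix a rational $a'\in(b-\sigma,b)$. Given $R$, let $t$ be a large multiple of $p$, and put $s=\lceil\eta t\rceil$.

Let $\bx\in H_{2t}(\bd;a',R)$, and let $(\bd',\bx')$ be a point as in the definition of this set. Then
\begin{equation}\label{eq:split}
e^{2(b-\sigma)t}<|\Delta_{2t}(\bd',\bx')|\leqslant\gamma^{-t}\sum_{w\in\cC^t}|\Delta_t(\bd',\by_w(\bd',\bx'))| .
\end{equation}
By \eqref{eq:close}, a nonzero term requires $\|\by_w(\bd,\bx)\|\leqslant R'$, where $R'$ does not depend on $t$ or $\bx$. By \eqref{eq:Z} and \eqref{eq:lip}, there are at most $\gamma^te^{(b+\sigma)t}$ such terms, and each is at most $e^{(b+\sigma)t}$.

Call $w$ \emph{bad} if its term exceeds $e^{at}$. In that case $\by_w(\bd,\bx)\in H_t(\bd;a,\kappa R)$, by \eqref{eq:close}. The other strings contribute at most $e^{(a+b+\sigma)t}$ to the right side of \eqref{eq:split}. By \eqref{eq:par}, this is less than half of the left side. Therefore the number of bad strings is at least
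\begin{equation}
W\triangleq\tfrac12\gamma^te^{(b-3\sigma)t}.
\end{equation}

Call a prefix in $\cC^s$ \emph{heavy} if it has at least $W/(2n^s)$ bad extensions. Heavy prefixes account for at least $W/2$ bad strings. Each prefix has at most $Z_{t-s}(\bd,R')\leqslant\gamma^{t-s}e^{(b+\sigma)t}$ bad extensions. Since $\gamma\geqslant4$, the number of heavy prefixes is at least
\begin{equation}
\tfrac14\gamma^se^{-4\sigma t}>2^s .
\end{equation}
Hence some node in the tree of heavy prefixes has three children.

If $u$ is a prefix of a bad string and has at most $s$ codewords, then
\begin{equation}
\|\by_u(\bd,\bx)\|\leqslant R_0+\rho^{\ell(t-s)}R'\leqslant R_0+1 .
\end{equation}
Apply part 2) of Lemma~\ref{l4} to the state reached at the branching node. It shows that the three children belong to one cluster. Choose a heavy prefix through each child. Any three bad extensions, one for each of these prefixes, form an $s$-fork. As $b\geqslant0$, we conclude that
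\begin{equation}
\Gamma_{t,s}(\bd,\bx;a,\kappa R)\geqslant\Big(\frac{W}{2n^s}\Big)^3\geqslant\frac{\gamma^{3t}e^{-9\sigma t}}{64n^{3s}} .
\end{equation}
Now \eqref{eq:cube}, property $\mathcal{P}(\epsilon,p)$ and \eqref{eq:par} give
\begin{equation}
\vol(H_{2t}(\bd;a',R))\leqslant64t^3n^{7s}e^{9\sigma t}e^{-3\epsilon t}\leqslant e^{-\frac54\epsilon\cdot2t}
\end{equation}
for large $t$. This is $\mathcal{P}(5\epsilon/4,2p)$.

\emph{Step 4: The exceptional set disappears.}
After finitely many applications of Step 3, the table has property $\mathcal{P}(\epsilon,p)$ with $\epsilon>\ell\ln M$. Let $a<b$ be the corresponding number. If $|\Delta_t(\bd,\bx)|>e^{at}$ at some $\bx$, then $H_t(\bd;a,1)$ contains $\bx+\bG^{-t}\cB(\mathbf{0},1)$, which has volume $cM^{-\ell t}$. This is impossible for large multiples $t$ of $p$. Since $\cL_{\bd}$ is bounded in the supremum norm, it follows that
\begin{equation}\label{eq:sup}
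\|\cL_{\bd}^{t+1}\varphi-\cL_{\bd}^t\varphi\|_\infty\leqslant Ce^{at}\qquad\text{for all }t.
\end{equation}
For a.e.\ $\bd$, this holds for every test density $\varphi$, with some $a=a(\varphi)<b$.

First take a test density that is positive on the closed unit ball. Then
\begin{equation}
\gamma^{-t}Z_t(\bd,1)\leqslant C\|\cL_{\bd}^t\varphi\|_\infty\leqslant C(t+1)e^{\max\{a,0\}t}.
\end{equation}
Hence $b\leqslant\max\{a,0\}$. As $a<b$, this forces $b=0$. The number $b$ does not depend on the test density, so $a(\varphi)<0$ for every $\varphi$. The increments in \eqref{eq:sup} are therefore summable, and $\cL_{\bd}^t\varphi$ converges uniformly. $\blacksquare$

\end{document}
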